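# Partially Linear Denoisers Can Be Learned at the Scale of the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke and Schönlieb showed that a loss defined on noisy images approximates the mean squared error of a partially linear denoiser. The approximation error is at most the denoiser's residual $\epsilon$ times a multiple of the noise level. We construct a loss for which the noise level is replaced by the root Bayes error $\rho$, which can be arbitrarily smaller. The new loss is never less accurate than theirs. It is determined by the law of the noisy images, the noise variance and two tail parameters. It yields a denoiser whose error is within a constant factor of the Bayes error, for every image distribution and in every dimension. The results cover pixelwise independent bounded, log-concave and Poisson–Gaussian noise. We prove that the rate $\epsilon\rho$ is minimax optimal, that the original method does not attain it, and that neither of our two noise assumptions can be dropped.

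## I. Introduction

Unsupervised denoising seeks to recover an image $x\in\mathbb R^m$ from $y=x+n$ when only noisy images are available for training. The variance of $n$ can often be calibrated, but its distribution is harder to obtain. This raises the question of how closely supervised learning can be matched from the variance alone.

Ke and Schönlieb [1] gave an answer for partially linear denoisers. They use an auxiliary vector $z$ and assume:

**(A)** Given $x$, the vectors $n$ and $z$ are independent, centered, and have the same covariance.

Throughout, $|\cdot|$ is the Euclidean norm, $\langle u,u'\rangle=\mathbb E(u\cdot u')$, $\|u\|^2=\langle u,u\rangle$, and $x,n$ are square integrable. For $\alpha>0$ put
$$\hat y=y+\alpha z,\qquad \hat n=n+\alpha z,\qquad w=n-z/\alpha,\qquad c=\|w\|^2 .$$
A *denoiser* is a square integrable function $R=R(\hat y)$. Its mean squared error (MSE), its loss in [1], and the size of its residual are
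$$\mathcal J_{\rm mse}(R)=\|R-x\|^2,\quad \mathcal J(R)=\|R-(y-z/\alpha)\|^2,\quad \epsilon(R)=\inf_{g,L}\|R-g(x)-L_x\hat n\| .$$
Here $L_x$ is a matrix depending on $x$. Let $\mathcal R_\epsilon=\{R:\epsilon(R)\le\epsilon\}$. The main estimate of [1], its Proposition 2, is
$$|\mathcal J(R)-c-\mathcal J_{\rm mse}(R)|\le 2\,\epsilon(R)\,\|w\|. \tag{1}$$
Proposition 4 of [1] deduces that the minimizers of $\mathcal J$ and $\mathcal J_{\rm mse}$ over $\mathcal R_\epsilon$ are at squared distance at most $2\epsilon\|w\|$. Corollary 5 there improves this to $\epsilon^2$ when $x$ is deterministic.

These results have two limitations. First, $\|w\|\ge\|n\|$, whereas denoising is most useful when the root Bayes error
$$\rho=\|R_*-x\|,\qquad R_*=\mathbb E(x\mid\hat y),$$
is much smaller than $\|n\|$. The bound (1) can then far exceed the MSE that it estimates. Second, the constraint $\mathcal R_\epsilon$ depends on the unknown joint law of $(x,y)$.

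In this work we remove both limitations, under two further assumptions on the noise. We construct a loss $\mathcal J^\natural$, which does not involve clean images, such that for every denoiser
$$|\mathcal J^\natural(R)-\mathcal J_{\rm mse}(R)|\le\min\big\{\,|\mathcal J(R)-c-\mathcal J_{\rm mse}(R)|,\ \ C\,\epsilon(R)\,\rho\,\big\}. \tag{2}$$
We also obtain, without access to $\mathcal R_\epsilon$ and for any tolerance $\delta>0$, a denoiser $\hat R$ with
$$\|\hat R-x\|\le\inf_R\big\{\|R-x\|+C\epsilon(R)\big\}+\delta\le(1+C)\rho+\delta . \tag{3}$$
The constant $C$ depends neither on $m$ nor on the law of $x$.

The main idea is to linearize the denoiser at a *pilot* estimate of $x$. The bias of the resulting loss is bounded by the residual times the error of the pilot. The loss of [1] is the special case in which the pilot is $y$ itself.

Section III proves (2) and (3), and gives a partial result under (A) alone. Section IV proves the matching lower bounds. As in the theory of [1], all statements concern population losses and denoisers of $\hat y$.

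## II. Related work

### A. Losses for a known noise family

For Gaussian noise, Stein's unbiased risk estimate (SURE) [2] gives the MSE exactly. So does $\mathcal J-c$, which is the basis of Recorrupted-to-Recorrupted [3] and of the coupled bootstrap [4]. Monroy et al. [5] extend this to natural exponential families. For other additive noise they expand the bias in higher moments, which must be known in order to be cancelled. UNSURE [6] and Learning to Recorrupt [7] handle unknown noise parameters or distributions by constraining the denoiser. A survey is given in [8].

### B. Losses for a known noise variance

Cha and Moon [9] give an unbiased loss for denoisers whose $i$th output is affine in the $i$th input. The identity in Proposition 3(i) below is their argument applied to a tangent line. Ke [10] extends [1] to misspecified variances. Fathi et al. [11] bound the bias of SURE under non-Gaussian noise using Stein kernels and zero-bias couplings.

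No analysis of SURE or of $\mathcal J$ can give (2), because under non-Gaussian noise these losses can be biased even when $\rho=0$. We are not aware of an earlier bound of the form (2) or (3).

Pilot estimates appear in Efron's bootstrap covariance penalties [12]. They also appear in [13], where the bias bound involves the pilot error times the noise level. A bias controlled by a product of two errors is the principle of doubly robust estimation [14]. Our tail assumption is of the type used by Bobkov and Götze [15] to characterize the convex Poincaré inequality on the line.

## III. The proposed method

Fix $\sigma,\alpha>0$ and put $\tau=\alpha\sigma$. Except in Subsection III-E, we take $z=\sigma\xi$, where $\xi$ is standard Gaussian and independent of $(x,n)$. Let $y_{-i}$ be $y$ with pixel $i$ removed, and let $\mathcal G_i$ be the $\sigma$-field generated by $(x,y_{-i})$. We assume the following for every $i$.

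**(B1)** $\mathbb E(n_i\mid\mathcal G_i)=0$ and $\mathbb E(n_i^2\mid\mathcal G_i)=v(x_i)\le\sigma^2$, where $v(t)=a+bt$ is known.

**(B2)** For known $h>0$ and $q\in[0,1)$, both signs, and all integers $j\ge0$,
$$P(\pm n_i>(j+1)h\mid\mathcal G_i)\le q\,P(\pm n_i>jh\mid\mathcal G_i).$$

When $v\equiv\sigma^2$, (A) holds and we are in the setting of [1]. All comparisons with $\mathcal J$ refer to this case. The noise law is otherwise unknown, and it may vary with $i$ and $x$. Define
$$\ell=\max\Big\{\sigma,\tau,|b|,\frac h{1-q}\Big\},\qquad K=\frac{225\,\ell^2}{\tau^2\sqrt{1-q}}\Big(2+\frac{h^2}{\tau^2}\Big)e^{h^2/(2\tau^2)} .$$
We call a quantity *observable* if it is determined by the law of $y$ and by $(\sigma,\alpha,v,h,q)$.

**Remark 1.** Suppose that (B1) holds and that the $n_i$ are independent given $x$. Then (B2) holds in the following cases.

1. *Bounded noise.* If $|n_i|\le h$, take $q=0$.
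2. *Log-concave noise.* Both tails have monotone hazard rates, and the density at the mean is at least $1/(8\sigma)$ [16, Lemma 5.5]. So any $h$ works with $q=e^{-h/(8\sigma)}$. The choice $h=\tau$ gives $K=O(\alpha^{-5/2})$ for $\alpha\le1$.
3. *Poisson–Gaussian noise with gain $b$.* The sequence $k\mapsto P(\pm n_i>kb\mid x)$ is a convolution of log-concave sequences, hence log-concave. Let $h/2\ge2\sigma$ be a multiple of $b$. The ratio in (B2) is at most $P(\pm n_i>h/2\mid x)/P(\pm n_i>-h/2\mid x)$. Cantelli's inequality then gives $q=1/4$.

### A. An observable residual

We first replace $\epsilon(R)$ by a smaller quantity that does not involve $x$. Let $H_j$ be the Hermite polynomials, defined by $e^{ut-u^2/2}=\sum_jH_j(t)u^j/j!$. Put
$$\gamma_{ij}=\mathbb E\big(R_i(\hat y)H_j(\xi_i)\mid y\big),\qquad \nu_i^2=\sum_{j\ge2}\frac{\gamma_{ij}^2}{j!},\qquad \nu(R)^2=\sum_i\mathbb E\,\nu_i^2 .$$
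The seminorm $\nu$ is observable. It measures how nonlinearly each output pixel responds to a perturbation of the same input pixel. In this it resembles the penalty used in the experiments of [1].

Let $F(u)=\mathbb E\,R(u+\tau\xi)$ and $f_i(t)=F_i(y_{-i},t)$. The function $f_i$ is $\mathcal G_i$-measurable.

**Lemma 1.** *For every denoiser, $\nu(R)\le\epsilon(R)\le\|R-x\|$. Almost surely $f_i$ is smooth, and*
$$\kappa_i:=\max_{|t-y_i|\le h}|f_i''(t)|\le\frac1{\tau^2}\Big(2+\frac{h^2}{\tau^2}\Big)e^{h^2/(2\tau^2)}\,\nu_i . \tag{4}$$

*Proof.* Write $R=g(x)+L_x\hat n+e$. Given $(x,y)$, the first two terms are affine in $\xi$. Hence $\gamma_{ij}=\mathbb E(e_iH_j(\xi_i)\mid x,y)$ for $j\ge2$. Bessel's inequality gives $\nu_i^2\le\mathbb E(e_i^2\mid x,y)$, so $\nu(R)\le\epsilon(R)$. The choice $g(x)=x$, $L=0$ gives $\epsilon(R)\le\|R-x\|$.

For almost every $y$, the function $R(y+\tau\,\cdot)$ is square integrable for the Gaussian measure. A Gaussian shift gives, for all $u\in\mathbb R$,
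$$f_i(y_i+\tau u)=\mathbb E\big(R_i(\hat y)e^{u\xi_i-u^2/2}\mid y\big)=\sum_{j\ge0}\gamma_{ij}\frac{u^j}{j!}.$$
Differentiate twice and apply the Cauchy–Schwarz inequality:
$$\tau^4f_i''(y_i+\tau u)^2\le\nu_i^2\sum_{j\ge0}(j+2)(j+1)\frac{u^{2j}}{j!}=\nu_i^2\,(u^4+4u^2+2)e^{u^2}.$$
This implies (4). ∎

### B. Linearization at a pilot

A *pilot* is a square integrable function $S=S(y)$ with values in $\mathbb R^m$. For $s\in\mathbb R$ define
$$r_i(s)=f_i(y_i)-f_i(s)-f_i'(s)(y_i-s),\qquad \Psi_i(s)=v(y_i)f_i'(s)+(y_i-s)\,r_i(s).$$
The use of $v(y_i)$ as an unbiased estimate of the variance follows [1], [10]. The loss with pilot $S$ is
$$\mathcal J_S(R)=\|R-y\|^2+\sum_i\mathbb E\big(2\Psi_i(S_i)-v(y_i)\big). \tag{5}$$
It is observable, and it is quadratic in $R$.

If $v\equiv\sigma^2$ and $S=y$, then $\Psi_i(y_i)=\sigma^2\gamma_{i1}/\tau=\mathbb E(R_iz_i/\alpha\mid y)$. Expanding the square in $\mathcal J$ gives
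$$\mathcal J_y=\mathcal J-c. \tag{6}$$

The bias of (5) depends on the curvature of $f_i$ between the observation and the pilot. Write $[s,t]$ for the segment joining $s$ and $t$ in either order, and set
$$\Lambda_i(s)=\frac52\,\ell^2\max_{t\in[y_i,s]}\Big(1+\frac{|t-y_i|}{\ell}\Big)^3|f_i''(t)|,\qquad \Lambda(S)=(\Lambda_i(S_i))_{i\le m}.$$
We call $S$ *admissible for $R$* if $\|\Lambda(S)\|\le\frac34K\nu(R)$. This condition is observable.

Let $S^\circ_i$ be the lower conditional median of $x_i$ given $y$. The pilot $S^\circ$ is used only in the proofs.

**Lemma 2.** *Under (B2), every denoiser $R$ satisfies $\|\Lambda(x)\|\le\frac12K\nu(R)$. The pilot $S^\circ$ is admissible for every $R$, and*
$$\|S^\circ-x\|\le\sqrt2\,\rho,\qquad \|S^\circ-R\|\le\sqrt2\,\|R-x\| . \tag{7}$$

The proof is in Appendix A. The next proposition is the key estimate.

**Proposition 3.** *Assume (B1) and (B2), and let $R$ be a denoiser.*

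*(i) Replacing $S$ by $x$ in (5) gives exactly $\mathcal J_{\rm mse}(R)$.*

*(ii) For every admissible pilot $S$, the loss (5) is finite and*
$$|\mathcal J_S(R)-\mathcal J_{\rm mse}(R)|\le2K\,\nu(R)\,\|S-x\| . \tag{8}$$

*Proof.* First we show that, almost surely and for all $s$,
$$|\Psi_i(s)-\Psi_i(x_i)|\le\max\{\Lambda_i(s),\Lambda_i(x_i)\}\,|s-x_i| . \tag{9}$$
Drop the index $i$ and write the maximum as $\frac52\ell^2M$. On the interval $[y,s]\cup[y,x]$, which contains $[x,s]$,
$$|f''(t)|\le M(1+|t-y|/\ell)^{-3}.$$
Since $r'(t)=-f''(t)(y-t)$, we have
$$\Psi'(t)=\big(v(y)-(y-t)^2\big)f''(t)-r(t).$$
For $t\in[x,s]$, the identity $v(y)=v(x)+b(y-x)$ gives $|v(y)|\le\ell^2+\ell|y-t|+\ell|s-x|$. Taylor's formula gives
$$|r(t)|\le\ell^2M\int_0^\infty\frac{u\,du}{(1+u)^3}=\frac{\ell^2M}2 .$$
Therefore $|\Psi'(t)|\le\frac32\ell^2M+\ell|s-x|\,|f''(t)|$. Integrating over $[x,s]$ and using $\int_{[x,s]}|f''|\le\ell M$ proves (9).

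Second, $\Psi_i(y_i)=v(y_i)\gamma_{i1}/\tau$ is integrable. By (9) with $s=y_i$ and Lemma 2, so is $\Psi_i(x_i)$. By definition,
$$n_if_i(y_i)-\Psi_i(x_i)=f_i(x_i)\,n_i+f_i'(x_i)\big(n_i^2-v(y_i)\big).$$
The left side is integrable. By (B1), the right side has conditional mean zero given $\mathcal G_i$. Thus $\sum_i\mathbb E\Psi_i(x_i)=\langle F(y),n\rangle=\langle R,n\rangle$. Moreover $\sum_i\mathbb E\,v(y_i)=\|n\|^2=\langle y,n\rangle$. Part (i) follows from
$$\|R-x\|^2=\|R-y\|^2+2\langle R,n\rangle-\|n\|^2 .$$

Finally, (i), (9) and the Cauchy–Schwarz inequality bound the left side of (8) by
$$2\big(\|\Lambda(S)\|^2+\|\Lambda(x)\|^2\big)^{1/2}\|S-x\|.$$
Since $\frac9{16}+\frac14<1$, this proves (ii). ∎

### C. Learning a denoiser from the noisy distribution

The right side of (8) contains the unknown pilot error. The triangle inequality bounds it by $\|S-R\|+\|R-x\|$, and (8) then becomes a quadratic inequality for $\|R-x\|$. With $A=K\nu(R)$, this leads to the observable objective
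$$U(R)=A+\inf_{S\text{ admissible for }R}\big(\mathcal J_S(R)+2A\|S-R\|+A^2\big)^{1/2}.$$

**Theorem 4.** *Under (B1) and (B2), every denoiser satisfies*
$$\|R-x\|\le U(R)\le\|R-x\|+4K\nu(R). \tag{10}$$
*Hence, if $\hat R$ minimizes $U$ within $\delta$ over any class $\mathcal C$ of denoisers, then*
$$\|\hat R-x\|\le\inf_{R\in\mathcal C}\big\{\|R-x\|+4K\epsilon(R)\big\}+\delta .$$
*If $\mathcal C$ consists of all denoisers, then $\|\hat R-x\|\le(1+4K)\rho+\delta$.*

*Proof.* Let $d=\|R-x\|$. For admissible $S$, (8) gives $d^2\le\mathcal J_S(R)+2A(\|S-R\|+d)$. So the expression under the square root is at least $(d-A)^2$, and $U(R)\ge d$.

For $S=S^\circ$, by (7), (8) and $\rho\le d$, the same expression is at most
$$d^2+4\sqrt2\,Ad+A^2\le(d+2\sqrt2A)^2.$$
This proves (10). The other claims follow from Lemma 1, which also gives $\epsilon(R_*)\le\rho$. ∎

### D. Optimal partially linear denoiser

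Theorem 4 supplies an observable upper bound on the error of any pilot:
$$\omega(S)=\inf_{R'}\big\{\|S-R'\|+U(R')\big\}\ge\|S-x\|,$$
where $R'$ ranges over all denoisers. Define the closed interval
$$I(R)=\bigcap_{S\text{ admissible for }R}\big[\mathcal J_S(R)-2K\nu(R)\omega(S),\ \mathcal J_S(R)+2K\nu(R)\omega(S)\big].$$
Let $\mathcal J^\natural(R)$ be the point of $I(R)$ nearest to $\mathcal J_y(R)$. This loss is observable. The following is our main result.

**Theorem 5.** *Under (B1) and (B2), for every law of $x$ and every denoiser $R$,*
$$|\mathcal J^\natural(R)-\mathcal J_{\rm mse}(R)|\le\min\big\{\,|\mathcal J_y(R)-\mathcal J_{\rm mse}(R)|,\ \ 20K^2\rho\,\nu(R)\,\big\}.$$
*In particular, if $v\equiv\sigma^2$, then (2) holds with $C=20K^2$.*

*Proof.* By (8), $I(R)$ contains $\mathcal J_{\rm mse}(R)$. Projection onto $I(R)$ does not increase the distance to this point, which gives the first bound.

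Take $R'=R_*$ in the definition of $\omega(S^\circ)$. By (7), (10) and $K\ge450$,
$$\omega(S^\circ)\le(\sqrt2+1+4K)\rho\le5K\rho .$$
Since $S^\circ$ is admissible, $I(R)$ has length at most $20K^2\rho\,\nu(R)$. This gives the second bound. The last claim follows from (6) and Lemma 1. ∎

The first bound shows that $\mathcal J^\natural$ remains exact for white Gaussian noise. The second shows that it is exact, for any noise satisfying (B1) and (B2), whenever $\nu(R)=0$ or $\rho=0$.

The set $\mathcal N_\epsilon=\{R:\nu(R)\le\epsilon\}$ is convex and observable, and it contains $\mathcal R_\epsilon$.

**Corollary 6.** *Assume (B1) and (B2). Let $\mathcal C\subset\mathcal N_\epsilon$ be convex. Let $\hat R$ and $\tilde R$ minimize $\mathcal J^\natural$ and $\mathcal J_{\rm mse}$, respectively, within $\delta$ over $\mathcal C$. Then*
$$\mathcal J_{\rm mse}(\hat R)\le\inf_{\mathcal C}\mathcal J_{\rm mse}+40K^2\epsilon\rho+\delta,\qquad \|\hat R-\tilde R\|^2\le80K^2\epsilon\rho+4\delta .$$

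*Proof.* On $\mathcal C$ the two losses differ by at most $20K^2\epsilon\rho$, which gives the first inequality. The second follows from the first, the convexity of $\mathcal C$, and the identity
$$\tfrac12\|\hat R-\tilde R\|^2=\mathcal J_{\rm mse}(\hat R)+\mathcal J_{\rm mse}(\tilde R)-2\mathcal J_{\rm mse}\big(\tfrac12(\hat R+\tilde R)\big).\qquad∎$$

With $\mathcal C=\mathcal R_\epsilon$, this replaces $\|w\|$ by a multiple of $\rho$ in [1, Proposition 4]. As $\delta\to0$, it replaces $\epsilon^2$ by $0$ in [1, Corollary 5]. With $\mathcal C=\mathcal N_\epsilon$, the whole procedure is observable and still competes with every member of $\mathcal R_\epsilon$.

### E. General noise with a known constraint set

Proposition 10 will show that no observable method achieves (3) under (A) alone. If $\mathcal R_\epsilon$ is given, as it is in the theory of [1], a correction of $\mathcal J$ is still possible.

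Let $\mathcal A$ be the closed space of square integrable vectors of the form $g(x)+L_x\hat n$. Let $e_R$ be the component of $R$ orthogonal to $\mathcal A$, so that $\epsilon(R)=\|e_R\|$. For any $\epsilon>0$, the set $\mathcal R_\epsilon$ determines this seminorm. By polarization it determines $\langle e_R,e_{R'}\rangle$. Put
$$T=\mathbb E(y-z/\alpha\mid\hat y),\qquad T_x=\mathbb E(y-z/\alpha\mid x,\hat y),\qquad \Delta=\|T_x-T\| .$$
Here $T$ is the unconstrained minimizer of $\mathcal J$. Define
$$\mathcal J^\dagger(R)=\mathcal J(R)-c+2\langle e_R,e_T\rangle .$$

**Proposition 7.** *Under (A) alone, $|\mathcal J^\dagger(R)-\mathcal J_{\rm mse}(R)|\le2\,\epsilon(R)\,\Delta$. Moreover:*

*(i) $\Delta\le\sqrt{1+\alpha^2}\,\|w\|$ always, and $\Delta=0$ if $\rho=0$.*

*(ii) Suppose that $x,n,z$ are independent, $z\sim N(0,\sigma^2I)$, and $n$ has a log-concave density on $\mathbb R^m$, possibly with dependent pixels. Then $\Delta\le(1+\alpha^{-2})\rho$.*

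*Proof.* As in [1], (A) gives $\mathbb E(w\mid x)=0$ and $\mathbb E(w\hat n^{\mathsf T}\mid x)=0$. So $w\perp\mathcal A$. Since $y-z/\alpha=x+w$, $x\in\mathcal A$, and $e_R$ is a function of $(x,\hat y)$,
$$\mathcal J(R)-c-\mathcal J_{\rm mse}(R)=-2\langle e_R,w\rangle=-2\langle e_R,T_x\rangle .$$
Also $\langle e_R,e_T\rangle=\langle e_R,T\rangle$. Hence $\mathcal J^\dagger(R)-\mathcal J_{\rm mse}(R)=-2\langle e_R,T_x-T\rangle$, which gives the bound.

Since $T=\mathbb E(T_x\mid\hat y)$, $\Delta$ is the distance from $T_x$ to the functions of $\hat y$. It vanishes if $x$ is such a function. It is at most $\|T_x-\hat y\|\le(\alpha+\alpha^{-1})\|z\|=\sqrt{1+\alpha^2}\,\|w\|$. This proves (i).

For (ii), let $p$ be the density of $\hat n$, which is log-concave as a convolution of log-concave densities. Put
$$G(u)=\mathbb E(\alpha z\mid\hat n=u)=-\tau^2\nabla\log p(u).$$
Then $\nabla G=I-\tau^{-2}\mathrm{Cov}(\alpha z\mid\hat n=u)$ lies between $0$ and $I$, so $G$ is $1$-Lipschitz. We have $T_x=\hat y-(1+\alpha^{-2})G(\hat y-x)$. Replacing $x$ by $R_*$ gives a function of $\hat y$ within $(1+\alpha^{-2})\rho$ of $T_x$. ∎

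## IV. Sharpness

In this section $\alpha$ is fixed, $v\equiv\sigma^2=1$, and $z$ is standard Gaussian. A *procedure* is any map from the law of $y$ to a denoiser.

### A. The minimax rate

Let $\mathcal P(\bar\rho)$ be the set of models with $\rho\le\bar\rho$ in which, given $x$, the $n_i$ are independent, centered and log-concave with variance one.

**Theorem 8.** *For all $m\ge1$, $\epsilon>0$ and $0<\bar\rho\le\sqrt m$,*
$$\inf_{\text{procedures }\hat R}\ \sup_{\mathcal P(\bar\rho)}\Big(\mathcal J_{\rm mse}(\hat R)-\inf_{\mathcal R_\epsilon}\mathcal J_{\rm mse}\Big)\asymp\bar\rho\,\min\{\epsilon,\bar\rho\},$$
*with constants depending only on $\alpha$. Also, for some $c_\alpha>0$, every observable loss has worst-case error at least $c_\alpha\epsilon\bar\rho$ over $\mathcal R_\epsilon$ in some model of $\mathcal P(\bar\rho)$. This remains true if a model-dependent constant may be added to the loss.*

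*Proof.* For the upper bound, use Remark 1. If $\epsilon\le\bar\rho$, apply Corollary 6 with $\mathcal C=\mathcal N_\epsilon$. Otherwise apply Theorem 4.

For the lower bound, put $\lambda=\bar\rho/\sqrt m\le1$. Let $\varphi_s$ be the $N(0,s^2)$ density, and let $\chi$ be a smooth probability density supported in $[-1,1]$. Define two models with independent pixels by $x_i=\lambda u_i$, where $(u_i,y_i)$ has density
$$p_\pm(u,y)=\varphi_1(u)\varphi_1(y-\lambda u)\mp\eta\,\chi'(u)\chi'''(y).$$
By compactness, some absolute $\eta>0$ makes $p_\pm$ positive and log-concave in $y$ for all $u$ and all $\lambda\in[0,1]$.

Since $\int y^j\chi'''=0$ for $j\le2$, the variable $u_i$ is standard Gaussian, and $n_i$ has conditional mean $0$ and variance $1$. Also $\rho\le\|x\|=\bar\rho$. So both models lie in $\mathcal P(\bar\rho)$. Since $\int\chi'=0$, they have the same law of $y$.

Put $s^2=1+\alpha^2+\lambda^2$. Using $\int u\chi'=-1$, the two Bayes denoisers are $\lambda^2\hat y/s^2\pm\psi$, where
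$$\psi_i=\eta\lambda\,\frac{(\chi'''*\varphi_\alpha)(\hat y_i)}{\varphi_s(\hat y_i)} .$$
As $\varphi_s\le1$, we get $\|\psi\|\ge c_\alpha\bar\rho$ with $c_\alpha=\eta\,\|\chi'''*\varphi_\alpha\|_{L^2(\mathbb R)}>0$.

A procedure returns the same $\hat R$ in both models. Its squared distance to the Bayes denoiser is at least $\|\psi\|^2$ in one of them. On the other hand,
$$R_t=\lambda^2\hat y/s^2+t\psi/\|\psi\|$$
has $\epsilon(R_t)\le|t|$ in both models. Take $t=\min\{\epsilon,\|\psi\|\}$ and compare $\hat R$ with $R_{\pm t}$. The excess MSE is at least
$$\|\psi\|^2-(\|\psi\|-t)^2\ge t\|\psi\|,$$
which proves the lower bound.

Finally, the MSEs of $R_t$ in the two models differ by $4t\|\psi\|$ plus a constant. An observable loss takes the same values in both models. Comparing $t=\epsilon$ with $t=-\epsilon$ shows that one of the four errors is at least $2\epsilon\|\psi\|$. ∎

### B. The loss has to be changed

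A sharper analysis of the method of [1] cannot give our rate, even when $\mathcal R_\epsilon$ is known exactly.

**Proposition 9.** *There is a sequence of models with independent log-concave pixel noise, $m\to\infty$ and $\rho^2\asymp1/m$, with the following property. For $\epsilon=\rho$, every $\hat R$ that minimizes $\mathcal J$ within $\delta\le1$ over $\mathcal R_\epsilon$ has $\mathcal J_{\rm mse}(\hat R)>1/288$.*

The proof is in Appendix A. In these models $R_*\in\mathcal R_\epsilon$ and $\epsilon\|w\|\asymp1$, so [1, Proposition 4] is tight in order for its own estimator. Theorem 4 attains an MSE of $O(1/m)$ on the same models.

### C. Neither noise assumption can be dropped

**Proposition 10.** *Each item below refers to a sequence of pairs of models that satisfy (A). The two models of a pair have the same law of $y$.*

*(i) There are pairs satisfying (B1), with $m=1$ and $\rho\to0$ in both models, such that every denoiser has MSE at least $1/4$ in one of them.*

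*(ii) There are pairs satisfying (B1) and $\mathbb E(e^{|n|}\mid x)\le11e$, with $m=1$, on which no procedure keeps $\mathcal J_{\rm mse}(\hat R)/\rho^2$ bounded.*

*(iii) There are pairs satisfying (B2) with $h=1$ and $q=0$, and with $\rho\to0$ in both models, such that every denoiser has MSE at least $m/2$ in one of them.*

*Proof.* For (i) and (ii), let $D\ge4$ and $0<p\le1/(8D^2)$. Let $u$ equal $0$ with probability $1-5p$, each of $\pm D$ with probability $2p$, and each of $\pm2D$ with probability $p/2$. Let $\zeta$ be an independent uniform sign. Define $\theta\in[0,1]$ by $\theta^2=1-4pD^2/(1-5p)$.

Put $y=\theta\zeta$ if $u=0$, and $y=u+\zeta$ otherwise. The two clean images are
$$x=u\,\mathbf 1_{\{|u|=2D\}},\qquad x'=u\,\mathbf 1_{\{|u|=D\}} .$$
Both noises are conditionally centered. They have conditional variance one, because
$$(1-5p)\theta^2+4p(D^2+1)=1-p,\qquad (1-5p)\theta^2+p(4D^2+1)=1-4p .$$
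Rounding $\hat y$ to the nearest value of $u$ recovers $u$ unless $\alpha|\xi|\ge D/4$. Hence $\rho\le6De^{-D^2/(64\alpha^2)}$ in both models. However, $\|x-x'\|^2=8pD^2$. So every denoiser has MSE at least $2pD^2$ in one model.

For (i), take $p=1/(8D^2)$ and let $D\to\infty$. For (ii), take $p=e^{-2D}$ and let $D\to\infty$. The conditional exponential moment is then at most $e+5pe^{2D+1}/(1-5p)\le11e$.

For (iii), let $B$ be the $4\times4$ Hadamard matrix with $-1$ on the diagonal and $1$ elsewhere. Let $B'$ be the $4\times4$ Sylvester matrix. A row of $B$ and a row of $B'$ have inner product $\pm2$.

For $m=4^k$, let $x$ and $x'$ be independent, uniformly chosen signed rows of $B^{\otimes k}$ and $B'^{\otimes k}$. Both are centered, with entries $\pm1$ and covariance $I$, and $|x\cdot x'|=\sqrt m$. Put $y=x+x'$. Either summand can serve as the image, with the other as the noise.

Take the inner products of $\hat y/m$ with the rows of $B^{\otimes k}$ and round them to integers. This identifies $x$ except with probability at most $2me^{-(\sqrt m-2)^2/(8\alpha^2)}$. Outputting a signed row in all cases gives squared error at most $4m$. The same holds for $x'$, so $\rho\to0$ in both models. Since $\|x-x'\|^2=2m$, the claim follows. ∎

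**Remark 2.** In (i), let $\epsilon$ be the larger of the two values of $\rho$. Then $R_*\in\mathcal R_\epsilon$ in both models and $\epsilon\|w\|\to0$. So under (A) alone, no procedure achieves the conclusion of [1, Proposition 4]: its estimator needs the unobservable set $\mathcal R_\epsilon$.

The same pairs satisfy (B2) with $h=2D+1$ and $q=0$. Hence the constant in (3) must grow exponentially in $h^2/\tau^2$ as $h\to\infty$, as $K$ does.

## V. Conclusion

Linearizing a denoiser at a pilot reduces the cost of learning without clean images from the order $\epsilon\|n\|$ to the optimal order $\epsilon\rho$. Under (B1) and (B2), both the loss and the constraint are determined by the noisy distribution, and the Bayes error is attained up to a factor independent of the dimension and of the image law.

The constant $K$ is large and has not been optimized. The objectives $U$ and $\mathcal J^\natural$ involve an optimization over pilots, and we make no claim about their sample or computational cost. It is also open whether the bound of Proposition 7(ii) for dependent log-concave noise can be attained by an observable loss.

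## Appendix A. Additional proofs

### Proof of Lemma 2

**I) The bound on $\Lambda(x)$.** Write $\Lambda_i(x_i)=\frac52\ell^2M$. Condition on $\mathcal G_i$, so that $x_i$ and $f_i$ are fixed. For $j\ge1$ put
$$I_j=[x_i+(j-1)h,\ x_i+jh],\qquad d_j=\max_{I_j}|f_i''|,$$
and let $N=\lceil n_i/h\rceil$. On $\{N\ge1\}$ we have $y_i\in I_N$, so $d_N\le\kappa_i$. Since $h\le(1-q)\ell$, on this event
$$M^2\le\sum_{j=1}^Nd_j^2\big(1+(1-q)(N-j+1)\big)^6 .$$

By (B2), $P(N\ge j)\le P(N=j)/(1-q)$. Also, given $N\ge j$, the variable $N-j+1$ is stochastically dominated by a geometric variable $\Gamma\ge1$ with $P(\Gamma>k)=q^k$. We have
$$\mathbb E\,\Gamma^k\le\mathbb E\,\Gamma(\Gamma+1)\cdots(\Gamma+k-1)=\frac{k!}{(1-q)^k},$$
and therefore
$$\mathbb E\big(1+(1-q)\Gamma\big)^6\le\sum_{k=0}^6\binom6kk!=1957<45^2 .$$
It follows that
$$\mathbb E(M^2;\,n_i>0)\le45^2\sum_{j\ge1}d_j^2\,P(N\ge j)\le\frac{45^2}{1-q}\,\mathbb E(\kappa_i^2;\,n_i>0).$$
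The event $n_i<0$ is symmetric, and $M\le\kappa_i$ when $n_i=0$. Take expectations, sum over $i$ and apply (4). This gives $\|\Lambda(x)\|\le\frac12K\nu(R)$.

**II) Admissibility of $S^\circ$.** Given $y$, with probability at least $1/2$ the median $S_i^\circ$ lies in $[y_i,x_i]$. In that case $\Lambda_i(S_i^\circ)\le\Lambda_i(x_i)$. Since $\Lambda_i(S_i^\circ)$ is a function of $y$,
$$\|\Lambda(S^\circ)\|\le\sqrt2\,\|\Lambda(x)\|\le\tfrac34K\nu(R).$$

**III) The bounds (7).** Let $\mu=\mathbb E(x\mid y)$ and $\rho_0=\|\mu-x\|$. Since $\xi$ is independent of $(x,y)$, every denoiser satisfies
$$\|R-x\|^2=\|R-\mu\|^2+\rho_0^2.$$
In particular $\rho_0\le\rho$. A median lies within one standard deviation of the mean, so $\|S^\circ-\mu\|\le\rho_0$. Hence $\|S^\circ-x\|^2\le2\rho_0^2$, and
$$\|S^\circ-R\|\le\rho_0+\|R-\mu\|\le\sqrt2\,\|R-x\|.\qquad∎$$

### Proof of Proposition 9

Let $s^2=1+\alpha^2$, let $D\ge s$, and take all pixels independent. In the first pixel, $x_1=\pm D$ with equal probabilities, and the noise is an independent standard Gaussian. In the other pixels, $x_i=0$ and the noise is uniform on $[-\sqrt3,\sqrt3]$.

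Let $\phi_\pm$ be the $N(\pm D,s^2)$ densities and put $Q=\phi_+\phi_-/(\phi_++\phi_-)$. Then
$$\epsilon^2=\rho^2=2D^2\int Q .$$
This does not depend on $m$ and tends to zero as $D\to\infty$. Take $D$ large enough that $\epsilon\le1$.

Let $\beta_1=0$ and $\beta_i=\mathbb E(w_i\mid\hat y_i)$ for $i\ge2$. Since $\mathbb E(w_i\hat y_i^3)=\mathbb E\,n_i^4-3\ne0$ for $i\ge2$, we have $\|\beta\|=c'_\alpha\sqrt{m-1}$ with $c'_\alpha>0$. Choose the smallest $m$ with
$$\epsilon\|\beta\|>8(s^2+2).$$
Then $\rho^2\asymp1/m$.

**I) The minimizer leaves little residual for the first pixel.** Let $\epsilon_1$ be the $L^2$ norm of the first coordinate of $e_{\hat R}$. The variable $w_1$ is independent of $(x,\hat y)$, so $\beta=\mathbb E(w\mid x,\hat y)$. By the first identity in the proof of Proposition 7,
$$\mathcal J(\hat R)-c=\mathcal J_{\rm mse}(\hat R)-2\langle e_{\hat R},\beta\rangle\ge-2\|\beta\|\sqrt{\epsilon^2-\epsilon_1^2}\ge-2\epsilon\|\beta\|+\|\beta\|\frac{\epsilon_1^2}{\epsilon} .$$
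Consider the competitor with first coordinate $\hat y_1$ and other coordinates $\epsilon\beta_i/\|\beta\|$. It lies in $\mathcal R_\epsilon$ and has $\mathcal J-c=s^2+\epsilon^2-2\epsilon\|\beta\|$. Hence $\|\beta\|\epsilon_1^2/\epsilon\le s^2+2$, and so
$$\epsilon_1^2<\epsilon^2/8 . \tag{11}$$

**II) Accuracy in the first pixel requires more residual.** Suppose that $\mathcal J_{\rm mse}(\hat R)\le1/288$. Then also $\epsilon_1^2\le1/288$. Average $\hat R_1$ and its optimal decomposition over $\hat y_{-1}$. By Jensen's inequality, this gives a function $f(\hat y_1)$ with $\|f-x_1\|^2\le1/288$, and affine functions $a_\pm$ with
$$\frac12\sum_\pm\int(f-a_\pm)^2\phi_\pm\le\epsilon_1^2 .$$
The triangle inequality gives $\int(a_\pm\mp D)^2\phi_\pm\le8/288=1/36$. Thus $|a_\pm(\pm D)\mp D|\le1/6$, and both slopes are at most $1/6$ in absolute value. Consequently $a_+-a_-\ge D$ on $[-D,D]$.

Minimizing pointwise over $f$ shows that
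$$\sum_\pm(f-a_\pm)^2\phi_\pm\ge(a_+-a_-)^2Q.$$
The function $Q(t)$ is proportional to $\varphi_s(t)/\cosh(Dt/s^2)$. The factor $1/\cosh$ decreases in $|t|$ and $D\ge s$, so at least half of the mass of $Q$ lies in $[-D,D]$. Therefore
$$\epsilon_1^2\ge\frac{D^2}4\int Q=\frac{\epsilon^2}8,$$
which contradicts (11). ∎
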